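# The Limits of Approximating Voting Rules from Truncated Ballots under Impartial Culture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ voters rank $m$ candidates uniformly at random and report only their first $k$ choices. We show that for $n\ge m^{15}$, no procedure finds the winner of *any* neutral rule based on pairwise comparisons with probability bounded away from zero, unless voters rank all but $O(m/(\ln m)^{1/3})$ candidates. Our other results let $n$ tend to infinity before $m$. This threshold is attained by Borda and Copeland, for which we find the limiting success probability. When $k/m$ tends to a constant in $(0,1)$, the margin-based truncations of Borda, Copeland, maximin and Ranked Pairs all succeed with probability $m^{-\gamma+o(1)}$, for one explicit exponent $\gamma$ that no neutral pairwise rule improves. Finally, for $k\gg\ln\ln m$, we find the sharp ballot length at which some neutral rule based on comparisons of $t$ candidates at a time becomes predictable.

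## 1 Introduction

Ranking a long list of candidates is a burden, and the simplest relief is to collect only the first $k$ choices of each voter. The organizer then needs to know how often these *top-$k$ ballots* lead to the candidate who would have won with complete rankings. If they rarely do, one may hope that another voting rule, or a better way of reading the ballots, would repair this. Earlier work falls into two groups.

**(i) Interactive elicitation**

Here voters may be asked to extend their ballots until the outcome is clear. Protocols of this kind were designed by Kalech et al. [11] and by Lu and Boutilier [13]. Shah and Yu [16] give a competitive analysis.

**(ii) Non-interactive elicitation**

Here $k$ is fixed in advance. Oren et al. [15] and Filmus and Oren [5] ask which $k$ suffices with high probability. Under impartial culture, Filmus and Oren prove a nearly tight threshold theorem for positional scoring rules. For Copeland they prove a lower bound of order $m/\sqrt{\log m}$, with no matching upper bound. Bentert and Skowron [2] study score ratios, both for top-$k$ ballots and for rankings of random $t$-sets of candidates. Halpern et al. [8] study which rules can be computed from rankings of $t$-sets.

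Ayadi, Ben Amor and Lang [1] define top-$k$ versions of scoring rules, Copeland, maximin and Ranked Pairs, and estimate by simulation how often they select the true winner. Short ballots do well on real data and on concentrated Mallows distributions. They do much worse under impartial culture, except for the Harmonic rule.

Our contribution belongs to the second group. We bound the success probability under impartial culture for whole classes of rules and for all ways of reading the ballots. Except in the first item, the number of voters tends to infinity before the number of candidates.

- **All pairwise rules (Theorem 1).** For a neutral pairwise rule and $n\ge m^{15}$, every top-$k$ rule succeeds with probability at most $(1+o(1))m^{-\gamma}$, where
$$\gamma=\frac{1-\rho}{1+\rho},\qquad \rho^2=1-\frac{(m-k)^3-(m-k)}{m^3-m}.$$
Thus ranking 99% of the candidates is eventually not enough for Copeland, maximin, Ranked Pairs, Schulze, Kemeny or any other such rule.
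- **The exponent is exact (Theorem 2).** If $k/m$ tends to a constant in $(0,1)$, the margin-based truncations of Borda, Copeland, maximin and Ranked Pairs succeed with probability $m^{-\gamma+o(1)}$.
- **The threshold is exact (Theorem 3).** The Borda and Copeland winners can be found with probability tending to one if and only if $m-k=o(m/(\ln m)^{1/3})$. We compute the limit throughout the critical window. This closes the gap for Copeland left in [5].
- **Higher orders (Theorem 4).** Consider neutral rules that use only the rankings induced on $t$-sets, and assume $k/\ln\ln m\to\infty$. The critical ballot length is
$$k=m\tanh^2\!\Big(\frac{(1+o(1))\ln\ln m}{4t-2}\Big).$$
Below it all these rules are unpredictable, and above it one of them is predictable.

Our work continues [5] and [1], and borrows several ideas from elsewhere. Hypercontractivity is used to bound agreement probabilities in [12, 4], and the exponent $(1-\rho)/(1+\rho)$ is familiar from there. The Gaussian limit of complete margins is classical; see [9]. The scaling in the critical window is that of Hüsler and Reiss [10]. The main new steps are the bounds on the variance that truncation hides (Lemmas 4 and 10) and the analysis of Ranked Pairs with many candidates (Lemma 6).

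Section 2 fixes notation. Section 3 reduces the problem to a Gaussian one. Section 4 treats pairwise rules, and Section 5 treats rules of higher order.

## 2 Preliminaries

Let $A$ be a set of $m\ge3$ candidates. A *profile* $P=(\sigma_1,\dots,\sigma_n)$ consists of $n$ linear orders on $A$, and $P_k$ lists their first $k$ positions. We assume $1\le k\le m-2$ and write $r=m-k$. Unless stated otherwise, $P$ follows *impartial culture* (IC): the $\sigma_i$ are independent and uniform. In the *Mallows model* with parameter $\phi\in[0,1]$, a ranking at Kendall distance $j$ from a reference ranking has probability proportional to $\phi^j$.

A *rule* $f$ maps each profile to a possibly random candidate. A *top-$k$ rule* $g$ does the same from $P_k$, with independent randomness. We write
$$\mathrm{acc}_n(f,g)=\Pr[f(P)=g(P_k)],\qquad \mathrm{opt}_n(f,k)=\max_g\mathrm{acc}_n(f,g).$$
Dropping the index $n$ means taking $\limsup_{n\to\infty}$. Let $\alpha_n(f)=\max_a\Pr[f(P)=a]$ be the success probability of the best guess made without ballots. It equals $1/m$ under IC if $f$ is *neutral*, that is, if $f$ commutes with renaming the candidates.

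**Definition 1.** For $2\le t\le m$, let $X_t(\sigma)$ be the 0/1 vector, indexed by ordered $t$-tuples of distinct candidates, that marks the tuples whose order agrees with $\sigma$. A rule has *order $t$* if it depends only on $\sum_iX_t(\sigma_i)$. Rules of order 2 are *pairwise*.

These classes grow with $t$. The pairwise rules include Fishburn's classes C1 and C2 [6], and every anonymous rule has order $m$.

The *margin* $M_{ab}(P)$ is the number of voters who prefer $a$ to $b$, minus the number who prefer $b$ to $a$. In $M_{ab}(P_k)$, a listed candidate is preferred to an unlisted one, and a voter who lists neither contributes zero. Thus $M(P_k)=\mathbb E[M(P)\mid P_k]$ under IC. The following rules apply to any skew-symmetric matrix $M$, with ties broken uniformly at random.

- *Borda* maximizes $\sum_bM_{ab}$.
- *Copeland* maximizes $\sum_b\operatorname{sign}M_{ab}$.
- *Maximin* minimizes the largest defeat $\max_{b\ne a}M_{ba}$.
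- *Ranked Pairs* (RP) scans the arcs $a\to b$ with $M_{ab}\ge0$ by decreasing margin, and locks each one that closes no cycle. It elects the source of the resulting graph.

For these rules, $f_k$ denotes $f$ applied to $M(P_k)$. For Borda and Copeland this gives $Borda^{av}_k$ and $Copeland_k$ of [1]. For maximin and RP, [1] uses numbers of supporters instead of margins, which is different on truncated ballots. Our upper bounds cover both versions, and our lower bounds concern the margin version.

A *positional scoring rule* (PSR) $f^s$ gives $s_i$ points for position $i$, where $s_1\ge\dots\ge s_m\ge0$ and $s_1>s_m$. Its truncation $f^{av}_k$ gives each unlisted candidate the average $s^*$ of $s_{k+1},\dots,s_m$.

Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$ and $L=\sqrt{2\ln m}$. We use $m\bar\Phi(L)=O(1/L)$, the estimate $\bar\Phi(xL)=m^{-x^2+o(1)}$ for bounded $x\ge0$, and $\bar\Phi(x+y)\le e^{-x^2/2}\bar\Phi(y)$ for $x,y\ge0$. "With high probability" (whp) refers to $m\to\infty$. We also need four known results.

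- **Hypercontractivity [14].** Let $(\xi_i,\xi_i')$ be independent, jointly Gaussian pairs of standard normal variables, with correlations in $[0,\rho]$. Then $\mathbb E[u(\xi)v(\xi')]\le\|u\|_{1+\rho}\|v\|_{1+\rho}$.
- **Local limit theorem [3, Ch. 5].** Take $\nu$ i.i.d. vectors with finite support, where the differences of support points generate a lattice $\Lambda$. Add to their sum an independent uniform point of a fundamental cell of $\Lambda$. As $\nu\to\infty$, the total variation distance to the Gaussian with the same mean and covariance tends to zero. This is uniform over laws on the given support whose probabilities are bounded below. For fair signs the distance is $O(\nu^{-1/2})$.
- **Zhai's theorem [17].** For i.i.d. centered vectors in $\mathbb R^d$ of norm at most $\beta$, the sum of $n$ of them divided by $\sqrt n$ is within Wasserstein distance $5\sqrt d\,\beta(1+\ln n)/\sqrt n$ of its Gaussian limit.
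- **Chebyshev's extremal inequality.** If $Q$ is a polynomial of degree at most $D$ and $0<p<1$, then $|Q(1)|\le e^{2D\operatorname{artanh}\sqrt p}\max_{[0,1-p]}|Q|$.

## 3 Approximating Truncated Profiles by Gaussian Vectors

### 3.1 Rules of Arbitrary Order

Fix $t$ with $2\le t\le r$. Let $\sigma$ be a uniform ranking, $Y$ its top-$k$ ballot and $X=X_t(\sigma)$. Let $\Lambda$ be the lattice generated by all differences $X_t(\sigma)-X_t(\sigma')$, and let $V$ be its linear span.

A rule of order $t$ may use arithmetic properties of its input, such as parities. The first lemma ensures that truncation reveals none of these.

**Lemma 1.** *The differences $X_t(\sigma)-X_t(\sigma')$ in which $\sigma$ and $\sigma'$ have the same top-$k$ ballot generate $\Lambda$.*

*Proof.* Call the lattice they generate $\Lambda_0$. We use the Magnus expansion. Take non-commuting variables $x_a$, put $y_a=1+x_a$, and identify a ranking with the product of the $y_a$ in its order. The degree-$t$ part $\pi(\sigma)$ of this product has coefficient vector $X_t(\sigma)$.

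Consider an expression $ucv$, where $u$ and $v$ are words in the $y_a$,
$$c=[\dots[[y_{a_1},y_{a_2}],y_{a_3}],\dots,y_{a_j}]$$
is an iterated commutator with $j\ge2$, and each candidate occurs exactly once. We claim that $\pi(ucv)\in\Lambda_0$, by induction on the length of $v$.

Replacing each $y_a$ by $x_a$ does not change $c$, so $c$ is homogeneous of degree $j$. If $j>t$, then $\pi(ucv)=0$. If $j\le t$ and $v$ is empty, then $uc$ is an integer combination of rankings that begin with $u$, with coefficients summing to zero. Since $|u|=m-j\ge k$, the claim follows. If $v=y_bv'$, apply the induction hypothesis to both terms of
$$ucy_bv'=(uy_b)cv'+u[c,y_b]v'.$$

The case $j=2$ covers any two rankings that differ by an adjacent swap. Such differences generate $\Lambda$. ∎

Let $G'$ and $G''$ be independent centered Gaussian vectors in $V$, with covariances $\operatorname{Cov}\mathbb E[X\mid Y]$ and $\mathbb E\operatorname{Cov}(X\mid Y)$. Put $G=G'+G''$. By Lemma 1, $G''$ is nondegenerate on $V$. For a measurable map $u$ from $V$ to probability vectors on $A$, define
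$$h_a(z)=\mathbb E\,u_a(z+G''),\qquad \mathrm{OPT}(u)=\mathbb E\max_ah_a(G').$$

A rule $f$ of order $t$ is a function of $S=\sum_iX_t(\sigma_i)$, which lies in a coset of $\Lambda$. Extend $f$ arbitrarily to the whole coset. Then make it constant on the translates of a fixed fundamental cell centered at the points of the coset. Let $u^n(z)$ be the probability vector that this extension takes at $\mathbb ES+\sqrt n\,z$.

**Lemma 2.** *For fixed $m,k$ and $t\le r$, uniformly over rules $f$ of order $t$, as $n\to\infty$,*
$$\mathrm{opt}_n(f,k)=\mathrm{OPT}(u^n)+o(1),\qquad \Pr[f(P)=a]=\mathbb E\,u^n_a(G)+o(1).$$
*This also holds if the votes are i.i.d. from distributions that tend to the uniform one as $n\to\infty$. For $t=2$ under IC, both errors are $O(m^6\ln n/\sqrt n)$ for all $n\ge2$, with an absolute constant.*

*Proof.* Let $T=\mathbb E[S\mid P_k]$ and $T^*=(T-\mathbb ES)/\sqrt n$. Define $h_a$ from $u^n$.

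Given $P_k$, form as many disjoint groups as possible, each containing exactly one voter with each possible top-$k$ ballot. In probability, only $o(n)$ voters are left over. They contribute their conditional mean plus $o(\sqrt n)$ to $S$.

The group sums are conditionally i.i.d., and by Lemma 1 the differences of their values generate $\Lambda$. Add to $S$ a uniform point of the cell, which does not change $f$. By the local limit theorem, the resulting conditional law is, in probability, within total variation $o(1)$ of the law of $T+\sqrt nG''$. Hence
$$\mathbb E\max_a\big|\Pr[f(P)=a\mid P_k]-h_a(T^*)\big|=o(1).\tag{1}$$

Because $G''$ is nondegenerate, the functions $h_a$ and $\max_ah_a$ are Lipschitz with a constant independent of $n$ and $f$. Also $T^*$ converges in law to $G'$, and such convergence is uniform over functions with a common bound and Lipschitz constant. Since $\mathrm{opt}_n=\mathbb E\max_a\Pr[f(P)=a\mid P_k]$, both estimates follow. This argument is unchanged for distributions tending to the uniform one.

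Now let $t=2$ under IC. Put $d=\binom m2$ and $\tau^2=n/d$. After an affine change of coordinates, $S=M(P)\in\mathbb R^d$, $T=M(P_k)$, and the cell is $[-1,1)^d$. Let $S^\circ=M(P_{m-2})$. We bound the left side of (1) in three steps.

1. Given $P_{m-2}$, the coordinates of $S-S^\circ$ are independent sums of $n_{ab}$ fair signs, where $n_{ab}\sim\mathrm{Bin}(n,1/d)$ counts the voters whose last two candidates are $a$ and $b$. With the uniform point added, each coordinate is within total variation $O(1/\tau+|n_{ab}-\tau^2|/\tau^2)$ of $\mathcal N(0,\tau^2)$. So, at expected cost $O(d/\tau)$, we may replace $f_a(S)$ by $F_a(S^\circ)$, where $F_a$ is the convolution of $f_a$ with $\mathcal N(0,\tau^2I)$. For $j\le3$, the $j$-th derivatives of $F_a$ along unit vectors are $O(\tau^{-j})$.
2. Given $P_k$, the vector $S^\circ-T$ is a sum of $n$ independent centered vectors of norm at most $\sqrt d$. Replace them one at a time by Gaussian vectors with the same covariances. By Taylor's formula, this costs $O(nd^{3/2}/\tau^3)=O(d^3/\sqrt n)$.
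3. The total conditional covariance $K$ is a sum of $n$ i.i.d. matrices of Frobenius norm at most $d$, so $\mathbb E\|K-\mathbb EK\|_F\le d\sqrt n$. The Hessian of $F_a$ has Frobenius norm $O(\sqrt d/\tau^2)$. By Gaussian interpolation, replacing $K$ by $\mathbb EK$ has expected cost $O(d^{5/2}/\sqrt n)$.

The order of a voter's last pair contributes covariance $I/d$, so $\mathbb EK+\tau^2I=n\operatorname{Cov}G''$. Thus (1) holds with error $O(d^3/\sqrt n)$. Moreover $\operatorname{Cov}G''\succeq I/d$, so each $h_a$ is $O(\sqrt d)$-Lipschitz. By Zhai's theorem, replacing $T^*$ by $G'$ costs $O(d^{3/2}\ln n/\sqrt n)$. ∎

For $0<\delta\le1$, put
$$\gamma(\delta)=\frac{1-\sqrt{1-\delta}}{1+\sqrt{1-\delta}}\ \ge\ \frac\delta4 .$$

**Lemma 3.** *If $\operatorname{Cov}G''\succeq\delta\operatorname{Cov}G$, then $\mathrm{OPT}(u)\le(\max_a\mathbb E\,u_a(G))^{\gamma(\delta)}$ for every $u$.*

*Proof.* Let $\rho=\sqrt{1-\delta}$. Choose coordinates in which $\operatorname{Cov}G=I$ and $\operatorname{Cov}G'$ is diagonal, with entries $\varrho_i^2\le\rho^2$. Then $G'_i=\varrho_i\xi_i'$, where the pairs $(G_i,\xi_i')$ are independent and standard, with correlations $\varrho_i$.

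Let $v_a(G')$ indicate that $a$ is the first maximizer of $h_a(G')$. Put $\alpha_a=\mathbb E\,u_a(G)$, $\beta_a=\mathbb E\,v_a(G')$ and $\alpha=\max_a\alpha_a$. Since $0\le u_a,v_a\le1$, hypercontractivity gives
$$\mathrm{OPT}(u)=\sum_a\mathbb E[u_a(G)v_a(G')]\le\sum_a(\alpha_a\beta_a)^{\frac1{1+\rho}}\le\alpha^{\frac{1-\rho}{1+\rho}}\sum_a\alpha_a^{\frac\rho{1+\rho}}\beta_a^{\frac1{1+\rho}}.$$
The last sum is at most 1 by Hölder's inequality. ∎

### 3.2 Pairwise Rules

For $t=2$ we keep the margin coordinates, in which $X_{ab}=\pm1$ according as $a$ precedes or follows $b$. The probabilities that two, or three, given candidates are all unlisted are
$$q_2=\frac{r(r-1)}{m(m-1)},\qquad q_3=q_2\,\frac{r-2}{m-2}.$$
Put $\rho_1=\sqrt{1-q_3}$ and $\rho_2=\sqrt{1-3q_2+2q_3}$. Then $\rho_2\le\rho_1$. Also $\rho_2^2$ is the probability that at least two of three given candidates are listed, so it is positive for $k\ge2$.

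For $\theta\in(0,1]$, let $W(\theta)$ denote the random matrix
$$W_{ab}=B_a-B_b+\theta Z_{ab},$$
where the $B_a$ and the $Z_{ab}=-Z_{ba}$ are independent standard normal variables.

**Lemma 4.** *Let $t=2$.*

*(a) $\operatorname{Cov}G''\succeq\dfrac{r^3-r}{m^3-m}\operatorname{Cov}G$.*

*(b) For $k\ge2$, the pair $\sqrt{3/n}\,(M(P),M(P_k)/\rho_1)$ converges in law to $(W,W')$. Here $W$ is a copy of $W(1)$ built from $(B,Z)$, and $W'$ is a copy of $W(\rho_2/\rho_1)$ built from $(B',Z')$. The pairs $(B_a,B_a')$ have correlation $\rho_1$, the pairs $(Z_{ab},Z'_{ab})$ have correlation $\rho_2$, and all these Gaussian pairs are independent.*

*Proof.* For a skew-symmetric $x$, put $F=\sum_{a<b}x_{ab}X_{ab}$, $|x|^2=\sum_{a<b}x_{ab}^2$ and $R_a=\sum_bx_{ab}$. Disjoint pairs are ordered independently, and $\mathbb E X_{ab}X_{ac}=1/3$ for distinct $a,b,c$. Given $Y$, the unlisted candidates are in uniform order. Therefore
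$$\operatorname{Var}F=|x|^2+\tfrac13(|R|^2-2|x|^2)=\tfrac13(|x|^2+|R|^2),$$
$$\mathbb E\operatorname{Var}(F\mid Y)=q_2|x|^2+\tfrac{q_3}3(|R|^2-2|x|^2)=\tfrac13\big((1-\rho_2^2)|x|^2+(1-\rho_1^2)|R|^2\big).$$
The variance of $\sum_{a<b}x_{ab}W_{ab}$ under $W(\theta)$ is $\theta^2|x|^2+|R|^2$. So (b) follows from the central limit theorem, applied to the uncorrelated vectors $\mathbb E[X\mid Y]$ and $X-\mathbb E[X\mid Y]$.

For (a), the identity $\sum_aR_a=0$ gives
$$|R|^2=\sum_{a<b}x_{ab}(R_a-R_b)\le\sqrt m\,|x||R|,$$
so $|R|^2\le m|x|^2$. As $\rho_2\le\rho_1$, the ratio of the two variances is smallest when equality holds. It then equals
$$\frac{3q_2+(m-2)q_3}{m+1}=q_2\,\frac{r+1}{m+1}=\frac{r^3-r}{m^3-m}.\qquad∎$$

Our four rules are invariant under positive scaling, and are locally constant outside finitely many hyperplanes. So for $k\ge2$, $\mathrm{acc}_n(f,f_k)$ converges to $\Pr[f(W)=f(W')]$.

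## 4 Probability of Finding the Winner of a Pairwise Rule

### 4.1 An Upper Bound for All Rules

Lemmas 2, 3 and 4(a) combine to give the following.

**Theorem 1.** *Let $\gamma=\gamma\big(\frac{r^3-r}{m^3-m}\big)$. There is an absolute constant $C$ such that, under IC, for every pairwise rule $f$ and every $n\ge2$,*
$$\mathrm{opt}_n(f,k)\le(\alpha_n(f)+\eta)^\gamma+\eta,\qquad\text{where }\eta=\frac{Cm^6\ln n}{\sqrt n}.$$

In particular, for neutral $f$:

- $\mathrm{opt}(f,k)\le m^{-\gamma}$ for all $m$ and $k$.
- If $n\ge m^{15}$, then $\eta=o(1/m)$, so $\mathrm{opt}_n(f,k)\le(1+o(1))m^{-\gamma}$.
- Both bounds tend to zero when $r(\ln m)^{1/3}/m\to\infty$.

**Example 1.** Take $m=20$ and $n\to\infty$. No neutral pairwise rule can be predicted from top-2 ballots with probability above $0.39$. For $k=m/2$ the exponent is only about $0.033$, so the bound decays too slowly to be noticed in small experiments.

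The bound in terms of $\alpha_n$ extends to the whole Mallows family.

**Corollary 1.** *Fix $m$ and $k$, and let $f$ be Borda or a pairwise rule that always elects a Condorcet winner when one exists. In the Mallows model, $\mathrm{opt}_n(f,k)\le\alpha_n(f)^\gamma+o(1)$ as $n\to\infty$, uniformly in $\phi\in[0,1]$.*

*Proof.* It suffices to treat convergent sequences $\phi_n$. If $\phi_n\to1$, apply Lemmas 2, 3 and 4(a).

Otherwise, let $a$ head the reference ranking. Swapping $a$ with a candidate who precedes it in a vote strictly lowers the Kendall distance. So in the limiting distribution, $a$ has positive expected margins and the strictly largest expected Borda score. Hence $\alpha_n(f)\to1$. ∎

So in large Mallows electorates, short ballots are reliable for these rules only when the distribution itself already makes some candidate a likely winner.

### 4.2 Ballots Listing a Constant Fraction of the Candidates

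To match Theorem 1, we show that all four rules elect a candidate whose $B_a$ has a clear lead.

**Ranked Pairs**

The difficulty is that such a candidate still loses many pairwise contests, and every one of these defeats must be discarded. We first need a fact about partial orders, in the spirit of Fox [7].

**Lemma 5.** *Let $u\ge2$ be an integer. Suppose that in a finite partial order, any two disjoint sets of $u$ elements are joined by a comparable pair. Then fewer than $6u(\log_2u+2)$ elements have fewer than $u$ elements above them.*

*Proof.* Suppose not, and let $h=\lceil\log_2u\rceil+1$. List $6uh$ such elements from the top down along a linear extension, and cut the list into blocks $V_1,\dots,V_h$ of size $6u$. We construct sets $V_i'\subseteq V_i$ of size at least $5u$, starting with $V_1'=V_1$.

For $D\subseteq V_{i+1}$, let $N(D)$ be the set of elements of $V_i'$ that lie above some element of $D$. If $|D|\ge u$, the hypothesis gives $|N(D)|>4u$. Choose a largest $D$ with $|D|\le2u$ and $|N(D)|\le2|D|$. Then $|D|<u$, and we put $V'_{i+1}=V_{i+1}\setminus D$.

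Every nonempty $J\subseteq V'_{i+1}$ with $|J|\le u$ has $|N(J)|>2|J|$, since otherwise $D\cup J$ would be a larger choice. Hence $|N(J)|\ge\min(2|J|,u)$ for all $J\subseteq V'_{i+1}$. Starting from one element of $V_h'$ and applying $N$ a total of $h-1$ times, we find $u$ elements above it. This is a contradiction. ∎

**Lemma 6.** *Let $W_{ce}=b_c-b_e+Z_{ce}$, where $b$ is deterministic and $b_a-b_c\ge\Delta\ge1$ for all $c\ne a$. Then RP elects $a$, except with probability*
$$O\big((\ln m)^{5/2}e^{-(\Delta-1)^2/2}+(\ln m)^{-1/2}\big).$$

*Proof.* Run RP on $A'=A\setminus\{a\}$. For $1\le j\le\lceil L\rceil$, let $\succ_j$ be the transitive closure of the arcs locked with margin above $j$. Put $p_j=\bar\Phi(j)$ and $u_j=\lceil3\ln m/p_j\rceil$.

Any pair with $|W_{ce}|>j$ is comparable in $\succ_j$, because its arc is either locked or blocked by a path. These events are independent, and each has probability at least $p_j$. So the hypothesis of Lemma 5 fails for $\succ_j$ and $u_j$ with probability at most
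$$m^{2u_j}(1-p_j)^{u_j^2}\le m^{-u_j}.$$
Condition on the margins within $A'$, and assume that the hypothesis holds for every $j$. Since $\log u_j=O(\ln m)$, only $O((\ln m)^2/p_j)$ candidates have fewer than $u_j$ candidates above them in $\succ_j$.

Suppose that $a$ loses the full election. Then some arc into $a$ is locked; let $c\to a$ be the first. Except with probability $m\bar\Phi(L)=O(1/L)$, we have $j-1<W_{ca}\le j$ for some $j\le\lceil L\rceil$. Before this arc, $a$ has no locked incoming arc. So the decisions within $A'$ agree with the run on $A'$, and every scanned arc out of $a$ is locked. As $c\to a$ closes no cycle, the following event occurs:
$$E_{c,j}:\qquad W_{ca}>j-1,\quad\text{and }W_{ae}\le j\text{ for every }e\succ_jc.$$

The margins involving $a$ are independent of the conditioning. If $c$ has at least $u_j$ candidates above it, then $\Pr[E_{c,j}]\le(1-p_j)^{u_j}\le m^{-3}$. For each remaining $c$,
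$$\Pr[E_{c,j}]\le\bar\Phi(j-1+\Delta)\le p_je^{-(\Delta-1)^2/2}.$$
Summing over $c$ and $j$ gives the bound. ∎

**Borda, Copeland and Maximin**

**Lemma 7.** *Fix $\zeta,\theta_0\in(0,1)$. Given $B_a=\beta\ge(1+\zeta)L$, each of the four rules elects $a$ on $W(\theta)$ whp, uniformly in $\beta$ and in $\theta\in[\theta_0,1]$.*

*Proof.* Whp $B_c\le L$ for all $c\ne a$. For RP, apply Lemma 6 with $b=B/\theta$ and $\Delta=\zeta L$.

For Borda, whp all row sums of $Z$ are $O(\sqrt{m\ln m})$. So the score of $a$ exceeds every other score by at least $\zeta mL-O(\sqrt{m\ln m})>0$.

For the other two rules, write $W_{ec}=H_{ec}-B_c$, where $H_{ec}=B_e+\theta Z_{ec}$. For fixed $c$, the variables $H_{ec}$ with $e\notin\{a,c\}$ are i.i.d. centered normal, with variance $\tau^2=1+\theta^2$.

Whp $\max_eH_{ea}\le\tau L$, so the largest defeat of $a$ is at most $(\tau-1-\zeta)L$. For each $c\ne a$, we have $\max_eH_{ec}\ge(\tau-\zeta/2)L$ except with probability $\exp(-m^{\Omega(1)})$. So whp every other candidate's largest defeat is at least $(\tau-1-\zeta/2)L$, and maximin elects $a$.

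Each $c\ne a$ is beaten by all $e\notin\{a,c\}$ with $H_{ec}>L$. The number of such $e$ is binomial, with mean $\mu=m^{1-1/\tau^2+o(1)}=m^{\Omega(1)}$. By Chernoff's bound, whp every $c\neq a$ has at least $\mu/2$ defeats. The expected number of defeats of $a$ is at most $m^{1-(1+\zeta)^2/\tau^2}=o(\mu)$. By Markov's inequality, Copeland elects $a$ whp. ∎

Together with Theorem 1, this determines the exponent.

**Theorem 2.** *Assume IC and $k/m\to\kappa\in(0,1)$. Let $f$ be Borda, Copeland, maximin or Ranked Pairs, and let $\gamma=\gamma((1-\kappa)^3)$. Then*
$$\mathrm{acc}(f,f_k)=m^{-\gamma+o(1)}\qquad\text{and}\qquad\mathrm{opt}(f,k)=m^{-\gamma+o(1)}.$$

*Proof.* Theorem 1 gives the upper bounds. For the lower bound, use Lemma 4(b). Here $\rho_1\to\rho=\sqrt{1-(1-\kappa)^3}$ and $\rho_2^2\to\kappa^2(3-2\kappa)>0$.

Fix $\zeta\in(0,1)$ and let $x=(1+\zeta)L$. Integrating the bivariate normal density over $[x,x+1]^2$ gives
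$$\Pr[B_a\ge x,\ B_a'\ge x]\ge e^{-x^2/(1+\rho_1)-O(x)}=m^{-2(1+\zeta)^2/(1+\rho)-o(1)}.$$
Given this event, Lemma 7 applies to both $W$ and $W'$, so both elect $a$ whp. The events $f(W)=f(W')=a$ are disjoint for different $a$. Hence
$$\mathrm{acc}(f,f_k)\ge m^{1-2(1+\zeta)^2/(1+\rho)-o(1)}.$$
Let $\zeta\to0$, and note that $1-2/(1+\rho)=-\gamma$. ∎

### 4.3 The Critical Window

Let $\xi$ be standard normal. For $0\le\lambda<\infty$ and $v=\sqrt{2\lambda}$, define
$$w(z)=\mathbb E\,e^{v(\xi-z)_+}=\Phi(z)+e^{v^2/2-vz}\,\Phi(v-z),\qquad\Psi(\lambda)=\mathbb E\,\frac1{w(\xi)}.$$
Then $\Psi(0)=1$, and $0<\Psi(\lambda)<1$ for $\lambda>0$. We set $\Psi(\infty)=0$.

**Positional Scoring Rules**

Let $\bar s$ be the mean of the scoring vector. As in [5], what matters is the share of its variance that truncation hides:
$$\delta_s=\frac{\sum_{i>k}(s_i-s^*)^2}{\sum_i(s_i-\bar s)^2}.$$

**Lemma 8.** *If $\delta_s\ln m\to\lambda<\infty$, then $\mathrm{acc}(f^s,f_k^{av})\to\Psi(\lambda)$.*

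*Proof.* The vector of points awarded by a voter is the sum of its truncated version and an uncorrelated remainder. Both parts are exchangeable and have a constant coordinate sum. So their covariances are multiples of the projection orthogonal to the constant vectors, in the ratio $(1-\delta_s):\delta_s$.

By the central limit theorem, $\mathrm{acc}_n$ converges to the probability that the same candidate maximizes $B_a$ and $B_a+v_m\xi_a/L$. Here all $B_a$ and $\xi_a$ are independent standard normal variables, and $v_m=L\sqrt{\delta_s/(1-\delta_s)}\to v$.

Define $c_m$ by $m\bar\Phi(c_m)=1$, so that $c_m\le L$ and $c_m/L\to1$. Conditioning on $B_a=c_m+x/L$ and $\xi_a=z$, we can write this probability as
$$\iint\frac mL\,\Phi'\Big(c_m+\frac xL\Big)(1-\pi_m(x,z))^{m-1}\,\Phi'(z)\,dx\,dz,$$
where
$$\pi_m(x,z)=\mathbb E\,\bar\Phi\Big(c_m+\frac{x-v_m(\xi-z)_+}L\Big).$$

For fixed $y$ we have $m\bar\Phi(c_m-y/L)\to e^y$. This quantity is at most $e^{2y_+}$, because $\Phi'/\bar\Phi\le2L$ on $(-\infty,c_m]$. By dominated convergence, $m\pi_m\to e^{-x}w(z)$. The integrand therefore tends to $e^{-x}\exp(-e^{-x}w(z))\Phi'(z)$, whose integral is $\Psi(\lambda)$.

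To exchange limit and integral, bound the integrand by its version with $v_m=0$. These bounds are probability densities that converge pointwise to a probability density, so the generalized dominated convergence theorem applies. ∎

For example, take the Harmonic rule, $s_i=1/i$, and $k\sim c\ln m$ with $c>0$. Then $\delta_s\sim6/(\pi^2k)$, and the success probability tends to $\Psi(6/(\pi^2c))$. This fits the advantage of Harmonic observed in [1].

**Copeland**

**Lemma 9.** *If $\theta\le1$ and $\theta\to1$, then whp Borda and Copeland elect the same candidate on $W(\theta)$.*

*Proof.* Let $a$ maximize $B_a$, and put $x=L^{-2}$. The probability that $a$ leads by at least $x$ is
$$m\int\Phi'(y+x)\Phi(y)^{m-1}dy=\mathbb E\,e^{-x\max B-x^2/2}\ge e^{-xL-x^2/2}\to1,$$
by Jensen's inequality and $\mathbb E\max B\le L$. Since $mx\gg\sqrt{m\ln m}$, Borda elects $a$ whp.

Also whp, $B_a\le L$, and at least $m^{3/4-o(1)}$ candidates have $B_e\ge L/2$. Condition on a vector $B$ with these properties and with lead at least $x$. The number of defeats of a candidate $c$ is then a sum of independent indicators, with mean
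$$\mu_c=\sum_{e\ne c}\bar\Phi\big((B_c-B_e)/\theta\big).$$
In particular, $\mu_a\ge m^{3/4-o(1)}\bar\Phi(L/(2\theta))=m^{1/2-o(1)}$.

For small $x$ and all $y\ge0$, we have $\bar\Phi(y-x)\ge(1+x/2)\bar\Phi(y)$. So for $c\ne a$, each $e\notin\{a,c\}$ is at least $1+x/2$ times as likely to beat $c$ as to beat $a$. Moreover, $a$ beats $c$ with probability at least $(1+x/2)/2$, while $c$ beats $a$ with probability at most $1/2$. Hence $\mu_c\ge(1+x/2)\mu_a$.

By Chernoff's bound, whp every number of defeats is within a factor $1\pm x/8$ of its mean. Then $a$ has strictly the fewest defeats. ∎

**Theorem 3.** *Assume IC, let $f$ be Borda or Copeland, and suppose that $(1-k/m)^3\ln m\to\lambda\in[0,\infty]$. Then $\mathrm{acc}(f,f_k)$ and $\mathrm{opt}(f,k)$ both tend to $\Psi(\lambda)$.*

*Proof.* Theorem 1 covers $\lambda=\infty$, so let $\lambda<\infty$. For Borda, $\delta_s=(r^3-r)/(m^3-m)$, and Lemma 8 gives the limit of $\mathrm{acc}$.

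In Lemma 2, extend Borda to all lattice points by its usual formula. Then $u^n$ converges almost everywhere to the Borda rule $u$ on real matrices, so $\mathrm{opt}=\mathrm{OPT}(u)$. The row sums of $G''$ are i.i.d. normal up to a common shift. So, given $G'$, the likeliest winner is the candidate with the largest row sum in $G'$. Thus $\mathrm{opt}=\mathrm{acc}$ for Borda.

Finally, $r/m\to0$ implies $\rho_2/\rho_1\to1$. By Lemmas 4(b) and 9, Copeland agrees with Borda, both on $P$ and on $P_k$, with limiting probability $1-o(1)$. Both conclusions therefore carry over to Copeland. ∎

## 5 Measuring the Ballot Length for Rules of Higher Order

Theorem 1 shows that a neutral rule must look beyond pairs if short ballots are to predict it. We now determine how far beyond. We first bound the hidden variance from below, and then construct scoring rules that match the bound.

### 5.1 Variance Hidden by Truncation

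**Lemma 10.** *Let $F$ be a linear function of $X_t(\sigma)$, where $\sigma$ is uniform with top-$k$ ballot $Y$. For every $p\in(0,1)$,*
$$\mathbb E\operatorname{Var}(F\mid Y)\ge\Big(e^{-(4t-2)\operatorname{artanh}\sqrt p}-\Pr[\mathrm{Bin}(m,p)<k]\Big)\operatorname{Var}F.$$

*Proof.* Generate $\sigma$ by sorting independent uniform variables $U_a\in[0,1]$ in decreasing order. We first suppose that an observer sees the censored values $\tilde U_a=\max(U_a,1-p)$.

Let $F=\sum_{J\subseteq A}F_J$ be the Hoeffding decomposition. Thus $F_J$ depends only on $U_J$ and has mean zero in each of these variables, and $F_J=0$ for $|J|>t$. Censoring acts on each coordinate separately, so $F_J-\mathbb E[F_J\mid\tilde U]$ also depends only on $U_J$ and has mean zero in each variable. These residuals are therefore orthogonal, and
$$\mathbb E\operatorname{Var}(F\mid\tilde U)=\sum_{J\ne\emptyset}\mathbb E\operatorname{Var}(F_J\mid\tilde U).\tag{2}$$

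Fix $J$ with $1\le j=|J|\le t$. Call a function on a cube $[0,z]^J$ *reducible* if it is a sum of square-integrable functions that each omit a coordinate. Let $\Pi$ be the projection in $L^2([0,1]^J)$ onto the orthogonal complement of the reducible functions. Let $H$ be the conditional expectation, given $U_J$, of those terms of $F$ whose $t$-tuple contains $J$. The other terms have reducible conditional expectations, so $F_J=\Pi H$.

Given $U_J$, the probability that a $t$-tuple containing $J$ appears in a prescribed order is either zero or a product $\prod_i\ell_i^{n_i}/n_i!$. Here the $\ell_i$ are the lengths of the intervals into which $U_J$ cuts $[0,1]$, and $\sum_in_i=t-j$. So $H$ is a polynomial of degree at most $t-j$ on each region where the order of $U_J$ is fixed. Scaling by $z\in(0,1]$ preserves this order. Hence $H=\sum_{i=0}^{t-j}H_i$, where $H_i(zu)=z^iH_i(u)$.

Now define
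$$Q(z)=\inf_{K\text{ reducible}}\int_{[0,z]^J}(H-K)^2=z^j\Big\|\sum_{i=0}^{t-j}z^i\,\Pi H_i\Big\|_2^2,$$
where the equality comes from rescaling the cube. The first expression shows that $Q$ is nonnegative and nondecreasing on $(0,1]$. The second shows that it is a polynomial of degree at most $2t-j\le2t-1$, with $Q(1)=\operatorname{Var}F_J$.

On $[0,1-p]^J$ the function $\mathbb E[F_J\mid\tilde U]$ is constant, so the residual differs from $H$ by a reducible function there. With $\delta_0=e^{-(4t-2)\operatorname{artanh}\sqrt p}$, Chebyshev's extremal inequality gives
$$\mathbb E\operatorname{Var}(F_J\mid\tilde U)\ge Q(1-p)\ge\delta_0Q(1).$$
By (2), $\mathbb E\operatorname{Var}(F\mid\tilde U)\ge\delta_0\operatorname{Var}F$.

It remains to return to ballots of fixed length. Let $v(i)$ be the expected conditional variance of $F$ given the top $i$ positions. It is nonincreasing, and $v(0)=\operatorname{Var}F$. The censored values reveal the top $N\sim\mathrm{Bin}(m,p)$ positions and the corresponding order statistics. The order statistics are independent of $\sigma$. Therefore
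$$\delta_0\operatorname{Var}F\le\mathbb E\,v(N)\le v(k)+\Pr[N<k]\operatorname{Var}F.\qquad∎$$

### 5.2 Matching Scoring Rules

A PSR has order $t$ whenever $s_i$ is a polynomial in $i$ of degree at most $t-1$ (see [2, 8]). Indeed, these polynomials are spanned by the $\binom{m-i}{j}$ with $j<t$. This binomial coefficient counts the $j$-sets ranked below the candidate in position $i$, and for each candidate that count is linear in $X_t$.

From now on, let $y=\operatorname{artanh}\sqrt{k/m}$. Then $k/r=\sinh^2y$ and $r/m=\cosh^{-2}y$.

**Lemma 11.** *Fix $c>0$. If $k\to\infty$ and $(4t-2)y\ge(1+c)\ln\ln m$, then there are PSRs of order $t$ with $\delta_s\ln m\to0$.*

*Proof.* We show that the infimum of $\delta_s\ln m$ over these rules tends to zero. By passing to subsequences, we may assume that $t$ is constant or tends to infinity.

If $t$ is constant, take $s_i=(m-i)^{t-1}$. Then
$$\delta_s=O\big((r/m)^{2t-1}\big)=O\big(e^{-(4t-2)y}\big)=O\big((\ln m)^{-1-c}\big).$$

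If $t\to\infty$, put $\ell=\lfloor(t-2)/4\rfloor$ and $\nu=2\ell+1$. Then $8\nu\sim4t-2$ and $\nu y\to\infty$. The Chebyshev polynomial of the second kind gives a polynomial $D$ of degree $\ell$ with
$$D(\cos^2\omega)=\frac{\sin\nu\omega}{\sin\omega},\qquad D(\cosh^2\omega)=\frac{\sinh\nu\omega}{\sinh\omega}.$$
Let $I(z)=\int_0^zD(x)^4dx$ and $s_i=I((m-i)/r)$. This vector is nonnegative and decreasing, and has degree $4\ell+1\le t-1$.

*Numerator of $\delta_s$.* On $[0,1)$ we have $D(z)^2\le\min(\nu^2,1/(1-z))$, so $I(z)\le\min(2\nu^2,1/(1-z))$. The numerator is therefore at most
$$\sum_{j=1}^rs_{k+j}^2\le\int_0^\infty\min(4\nu^4,r^2/x^2)\,dx=4\nu^2r.$$

*Denominator of $\delta_s$.* Fix $\zeta\in(0,1/4)$ and put $y_0=y\sqrt{1-2\zeta}$. If $i\le\zeta k$ and $i'\ge2\zeta k$, then $s_i-s_{i'}$ is at least the integral of $D^4$ over
$$\big[\,1+(1-2\zeta)k/r,\ \ 1+(1-\zeta)k/r\,\big].$$
A point $\cosh^2\omega$ of this interval has $y_0\le\omega\le y$, by convexity of $\sinh$. Hence
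$$s_i-s_{i'}\ge\frac{\zeta k}r\cdot\frac{\sinh^4\nu y_0}{\sinh^4y}=\frac{\zeta r}k\sinh^4\nu y_0.$$
There are at least $\lfloor\zeta k\rfloor m/2$ such pairs. So the denominator, which equals $\frac1m\sum_{i<i'}(s_i-s_{i'})^2$, is $\Omega(r^2e^{8\nu y_0}/k)$.

Together these give $\delta_s=O\big((\nu\sinh y)^2e^{-8\nu y_0}\big)$. Since $\nu\sinh y\le\nu ye^y=e^{o(\nu y)}$,
$$\delta_s\le\exp\big(-(\sqrt{1-2\zeta}-o(1))(4t-2)y\big).$$
This is $o(1/\ln m)$ when $\zeta$ is small enough. ∎

The two lemmas together locate the threshold.

**Theorem 4.** *Assume IC. Let $t=t(m)\in[2,m]$ and $k=k(m)$, with $k/\ln\ln m\to\infty$, and fix $c\in(0,1)$.*

*(a) If $k\le m\tanh^2\!\big(\frac{(1-c)\ln\ln m}{4t-2}\big)$, then $\mathrm{opt}(f,k)\to0$, uniformly over all neutral rules $f$ of order $t$.*

*(b) If $k\ge m\tanh^2\!\big(\frac{(1+c)\ln\ln m}{4t-2}\big)$, then there are positional scoring rules $f^s$ of order $t$ with $\mathrm{acc}(f^s,f^{av}_k)\to1$.*

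*Proof.* Part (b) follows from Lemmas 11 and 8.

For (a), the hypothesis reads $(4t-2)y\le(1-c)\ln\ln m$. Put $\kappa=k/m$. Since $t\ge2$, we have $1-\kappa\ge e^{-2y}\ge(\ln m)^{-1/3}$. Since $y\ge\sqrt\kappa\ge m^{-1/2}$, we also have $t\le\sqrt m\ln\ln m\le r$ for large $m$. So Section 3.1 applies.

Choose $p$ so that $mp=k+2\sqrt{k\ln\ln m}$. Then $p-\kappa=o(\kappa(1-\kappa))$, as one sees by treating $\kappa\le1/2$ and $\kappa>1/2$ separately. The derivative of $\operatorname{artanh}\sqrt x$ is $1/(2\sqrt x(1-x))$, so
$$\operatorname{artanh}\sqrt p=y+o(\sqrt\kappa)=(1+o(1))y.$$
For large $m$ we have $mp\le2k$, and Chernoff's bound gives
$$\Pr[\mathrm{Bin}(m,p)<k]\le e^{-(mp-k)^2/(2mp)}\le1/\ln m.$$

By Lemma 10, $\operatorname{Cov}G''\succeq\delta\operatorname{Cov}G$ for large $m$, with $\delta=(\ln m)^{-1+c/2}-(\ln m)^{-1}$. Lemmas 2 and 3 now give $\mathrm{opt}(f,k)\le m^{-\delta/4}\to0$. ∎

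In particular, suppose that $\ln\ln m\ll k\ll m$. Then the smallest order of a neutral rule that top-$k$ ballots predict with probability tending to one is
$$\Big(\frac14+o(1)\Big)\sqrt{\frac mk}\,\ln\ln m.$$

## 6 Conclusion

In large impartial electorates, the need for almost complete ballots is shared by all neutral pairwise rules. For Borda, Copeland, maximin and Ranked Pairs, with a constant fraction of the candidates listed, applying the rule to the truncated margins already achieves the best exponent. Shorter ballots require rules that compare more candidates at a time, and Theorem 4 says how many. These statements are asymptotic, and they are compatible with the good performance of short ballots in [1], where candidates are few or one of them is a clear favourite.

Several questions remain. We have not determined how long ballots must be to find the maximin or Ranked Pairs winner with probability tending to one; Theorem 1 gives only a necessary condition. We have also made no attempt to optimize the requirement $n\ge m^{15}$, and it would be interesting to know how small an electorate suffices.
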